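\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{On the Suboptimality of Random Partial DFT\\
Sensing Matrices for Some Symmetric IID Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a random partial discrete Fourier transform (DFT) matrix asymptotically maximizes the mutual information between a symmetric independent identically distributed (IID) signal and its linear measurements in Gaussian noise. We prove that it need not. For every rational sampling rate in $(0,1)$ and every positive noise level, there is a symmetric finite-alphabet signal for which an explicit tight frame outperforms all matrices with incoherent row spaces under the same rate and power constraints. The gain per entry is small but does not vanish with the dimension. We further prove that no family of matrices is optimal for all symmetric signals, and that at rate $1/3$ the optimal mutual information is an uncomputable function of the signal distribution. The signals are specially constructed, and the Bernoulli-Gaussian case remains open.
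\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, partial DFT, sensing matrix design, mutual information, tight frames, uncomputability.
\end{IEEEkeywords}

\section{Introduction}
Ma, Yuan and Ping \cite{Ma2015b} showed by state evolution that turbo signal recovery \cite{Ma2015a} with a random partial DFT matrix does better than approximate message passing with an IID Gaussian matrix. Replica analyses also favor orthogonal rows \cite{Tulino2013,Vehkapera2016}. Later work proved the replica prediction for rotationally invariant matrices at high noise \cite{Li2022}, optimized the spectrum of such matrices \cite{MaXu2021}, and showed that partial DFT matrices behave like them under convex estimators \cite{Dudeja2022}.

These comparisons involve only matrices with generic singular vectors. They leave open whether a random partial DFT matrix is the best of \emph{all} sensing matrices.

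Optimization over all matrices is considered in \cite{Chang2009,Carson2012,Wu2012}. We use the mutual information criterion of \cite{Chang2009,Carson2012}. For IID signals, Chang, Weiss and Freeman \cite{Chang2009} showed that random projections are asymptotically optimal when the measurements are few. They argued by approximation that such projections are nearly optimal in general. The reason is that random mixing makes the measurements look Gaussian. For a skewed signal, correlated columns can do better by cancelling odd cumulants. For a symmetric signal this possibility is absent, and the standard perturbation analysis penalizes every correlation (Section~\ref{Sec:standard}). It is then natural to expect random orthogonal rows to be exactly optimal for symmetric signals.

This paper shows that the expectation is false. Fix a finite set of rational column correlations that is realized by an equal-norm tight frame and satisfies a mild arithmetic condition. We construct a symmetric IID signal for which every nearly optimal matrix, of any size, has approximately these correlations (Theorem~\ref{Thm:main}). Three consequences follow.
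\begin{itemize}
\item At every rational rate and every noise level, random partial DFT matrices are strictly suboptimal for some symmetric signal. For example, deleting every fifth row of the DFT matrix can be better than deleting a random fifth of the rows (Corollary~\ref{Cor:DFT}).
\item No other family of matrices is optimal for all symmetric signals (Corollary~\ref{Cor:universal}).
\item At rate $1/3$, no algorithm computes the optimal mutual information to a given accuracy from the signal distribution (Theorem~\ref{Thm:uncomp}).
\end{itemize}

Perturbations of a Gaussian density have been used to disprove entropy comparisons in \cite{Abbe2012,Madiman2020,Luo2026}. The new step here is a random perturbation, analyzed to fourth order, whose harmful terms vanish exactly at prescribed correlations. The last consequence uses the subgroup tests of \cite{BCLV,BCV}. These tests have also been applied to quantum capacity \cite{Quantum2026}; see \cite{Network2026} for an uncomputability result on Gaussian networks.

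\section{Problem Description}
Consider the real system
\begin{equation}\label{Equ:model}
\bm y=\bm A\bm x+\bm n,
\end{equation}
where $\bm A\in\mathbb R^{M\times N}$, $\bm n\sim\mathcal N(\bm 0,\sigma^2\bm I)$, and the entries of $\bm x$ are IID with law $p$. The law is \emph{symmetric} if it is invariant under $x\mapsto-x$. A complex system whose signal has IID real and imaginary parts is a special case of \eqref{Equ:model}, with $M$ and $N$ doubled. Partial DFT matrices are understood in this way.

Fix $\sigma^2>0$ and a rational rate $\delta\in(0,1)$. We call $\bm A$ \emph{admissible} if $M\le\delta N$ and $\tr(\bm A^\T\bm A)\le\delta N$. Define, in nats,
\begin{equation}
\cI_p(\bm A)\equiv\frac1N I(\bm x;\bm y),\qquad \cI_p^*\equiv\sup_{\bm A}\cI_p(\bm A),
\end{equation}
where the supremum is over admissible matrices of all sizes. Repeating $\bm A$ along a block diagonal leaves $\cI_p(\bm A)$ unchanged, so $\cI_p^*$ is also the large-system optimum.

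A \emph{correlation set} is a nonempty finite set $\Gamma=-\Gamma$ of nonzero rationals in $[-1,1]$ such that
\begin{equation}\label{Equ:arith}
\text{no sum of at most three elements of $\Gamma$, with repetition allowed, is a nonzero integer.}
\end{equation}
This holds, for example, if $\Gamma\subset(-1/3,1/3)$. Let $D$ be a common denominator of $\Gamma$. A \emph{$\Gamma$-matrix} is a symmetric matrix with unit diagonal and all other entries in $\Gamma\cup\{0\}$. We call $\bm A$ a \emph{$\Gamma$-frame} if $\bm A\bm A^\T=\bm I$ and $\bm A^\T\bm A/\delta$ is a $\Gamma$-matrix. Every $\Gamma$-frame is admissible. For a general $\bm A$, let $\bm P_{\bm A}$ be the orthogonal projection onto its row space, and put
\begin{equation}
d_\Gamma(\bm A)\equiv\min_{\bm R}\frac1N\big\|\bm P_{\bm A}/\delta-\bm R\big\|_2^2,
\end{equation}
where the minimum is over $\Gamma$-matrices. For matrices, $\|\cdot\|_j$ denotes the Schatten $j$-norm, so $\|\cdot\|_2$ is the Frobenius norm. We also write
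\begin{equation}
\gamma\equiv\frac1{\sigma^2},\qquad r\equiv\frac{\delta\gamma}{1+\gamma},\qquad
\omega\equiv\frac{1-\delta}{\delta},\qquad \rho_0\equiv\min\{1,\omega\}.
\end{equation}
Our aim is to find a symmetric $p$ that favors $\Gamma$-frames over all matrices far from them.

\section{Signal Construction}
\subsection{Labeled Signals}
We first let each entry carry a label that is known to the receiver. The labels will be removed in Section~\ref{Sec:main}.

A \emph{labeled signal} is a pair $(\ell,x)$ with $\ell\in\{\pm1,\dots,\pm L\}$, where $\ell$ and $-\ell$ are equally likely. Given $\ell$, the variable $x$ has a smooth positive density $f_\ell$ satisfying
\begin{equation}\label{Equ:labeled}
f_{-\ell}(x)=f_\ell(-x),\qquad(-\log f_\ell)''\ge1/2.
\end{equation}
Let $(\bm\ell,\bm x)$ consist of IID copies of this pair, and let $\bm z$ be an independent standard Gaussian vector. For $\bm0\preceq\bm\Theta\prec\bm I$, take any $\bm V$ with $\bm V^\T\bm V=\bm\Theta$ and define
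\begin{equation}\label{Equ:Psi}
\Psi(\bm\Theta)\equiv h\big(\bm V\bm x+(\bm I-\bm V\bm V^\T)^{1/2}\bm z\,\big|\,\bm\ell\big)-h(\bm z).
\end{equation}
The singular value decomposition shows that the choice of $\bm V$ is immaterial, and that
\begin{equation}\label{Equ:PsiI}
\Psi(\bm\Theta)=\mathsf I\big((\bm I-\bm\Theta)^{-1}-\bm I\big)+\tfrac12\log\det(\bm I-\bm\Theta),
\qquad \mathsf I(\bm K)\equiv I(\bm x;\bm K^{1/2}\bm x+\bm z\,|\,\bm\ell).
\end{equation}
The function $\Psi$ is additive over diagonal blocks. By \eqref{Equ:labeled}, it is invariant under conjugation by diagonal sign matrices. Its single and pair terms are
\begin{equation}
\psi(a)\equiv\Psi([a]),\qquad
\chi(a,a',b)\equiv\Psi\begin{pmatrix}a&b\\ b&a'\end{pmatrix}-\psi(a)-\psi(a').
\end{equation}
We will see that
\begin{equation}
f(\rho)\equiv\chi(r,r,r\rho),\qquad|\rho|\le\rho_0,
\end{equation}
measures the information gained from two columns with correlation $\rho$.

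\subsection{Standard Perturbation}\label{Sec:standard}
Take $\bm V=\sqrt r\,[\bm v_1\ \bm v_2]$, where $\bm v_1,\bm v_2\in\mathbb R^2$ are unit vectors with inner product $\rho$. Let $\bm y$ be the vector whose conditional entropy appears in \eqref{Equ:Psi}, and put $y_i=\bm v_i^\T\bm y$. In the reference model, $x_1$ and $x_2$ are standard Gaussian, and then so is $\bm y$. Write $\langle\cdot\rangle$ for conditional expectation given $\bm y$ in this model.

Let $\phi$ be the standard Gaussian density. If $x_i$ has density $\phi g_i$, the likelihood ratio of $\bm y$ is $\langle g_1g_2\rangle$, where $g_i=g_i(x_i)$. The entropy difference in \eqref{Equ:Psi} equals half the excess energy of $\bm y$ minus its divergence from the reference model. After averaging over the labels, the excess energy is additive in the two entries. Hence
\begin{equation}\label{Equ:f}
f(\rho)=-\E\Big\{\langle g_1g_2\rangle\log\langle g_1g_2\rangle-\langle g_1\rangle\log\langle g_1\rangle-\langle g_2\rangle\log\langle g_2\rangle\Big\}.
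\end{equation}
In this section, $\E$ averages over the labels and the reference model.

The standard choice is $g_1=g_2=1+sw$, with $w$ fixed and $s$ small \cite{Abbe2012}. If $w$ has normalized Hermite coefficients $\hat w_k$, then \eqref{Equ:f} gives $f(\rho)=-s^2\sum_k\hat w_k^2(r\rho)^k+O(s^3)$. For a symmetric signal, only even $k$ occur. The leading term is therefore largest at $\rho=0$, and this choice yields no gain.

\subsection{Random Perturbation}
Let $u$ be a random real function with finitely many realizations, such that $u$ and $-u$ have the same law. Let $w$ be a fixed real function. Assume that $w$ and every realization of $u$ have Gaussian mean zero. We use the densities
\begin{equation}\label{Equ:density}
\phi(x)\big(1+s\,u(\pm x)+s^2w(\pm x)\big).
\end{equation}
The label records the realization of $u$ and an independent fair sign, used in both terms.

Suppose first that $u$ and $w$ are smooth with compact support, and take both entries with sign $+$. Give the entries separate amplitudes $s_1,s_2$ and independent copies $u_1,u_2$ of $u$. The expectation in \eqref{Equ:f} is even in each $s_i$, and it vanishes if either $s_i$ is zero. Its leading term is thus $s_1^2s_2^2Q(\rho)$. Use
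\[
(1+t)\log(1+t)=t+t^2/2-t^3/6+t^4/12+O(t^5),
\]
and write $U_i=\langle u_i\rangle$ and $W_i=\langle w_i\rangle$, where $u_i$ and $w_i$ are evaluated at $x_i$. This gives
\begin{equation}\label{Equ:Q}
Q(\rho)=\E\Big\{\tfrac12\big(U_1U_2-\langle u_1u_2\rangle\big)^2+W_1W_2
+U_1\langle u_1w_2\rangle-\tfrac12U_1^2W_2+U_2\langle w_1u_2\rangle-\tfrac12U_2^2W_1\Big\}.
\end{equation}
Averaging over the signs replaces $Q$ by $\bar Q(\rho)\equiv\frac12(Q(\rho)+Q(-\rho))$. For small $s$, the integrand in \eqref{Equ:f} is a smooth function of $(s,\rho,y_1,y_2)$ with bounded derivatives. So $f$ is smooth in $(s,\rho)$. It is also even in $\rho$ and zero at $\rho=0$. Therefore
\begin{equation}\label{Equ:fQ}
f(\rho)=-s^4\bar Q(\rho)+O(s^6\rho^2),\qquad\text{uniformly for }|\rho|\le\rho_0.
\end{equation}

Expression \eqref{Equ:Q} remains meaningful for functions of exponential growth. For $a\in\mathbb C$, let $e_a(x)\equiv\exp(ax/\sqrt r-a^2/(2r))$, which has Gaussian mean one.

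\begin{proposition}\label{Pro:Q}
Let $u=\sum_ac_a(e_a-1)$ be a finite sum with random coefficients satisfying $c_{\bar a}=\overline{c_a}$. Put
\begin{equation}\label{Equ:w}
S(a,a')\equiv e^{aa'}\E\{c_ac_{a'}\},\qquad
w\equiv\frac12\sum_{a,a'}S(a,a')\,(e_{a+a'}-e_a-e_{a'}+1).
\end{equation}
Then $u$ and $w$ are real, and
\begin{equation}\label{Equ:cycle}
Q(\rho)=\frac14\sum_{a,a',b,b'}S(a,a')S(b,b')\,
(e^{\rho ab}-1)(e^{\rho ab'}-1)(e^{\rho a'b}-1)(e^{\rho a'b'}-1).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Both functions are real by conjugate symmetry. Absorb the constant term of $u$ into $c_0$, so that $u=\sum_ac_ae_a$. Terms with a zero index contribute nothing to $w$ or to \eqref{Equ:cycle}. Given $\bm y$, the reference vector $\bm x$ is Gaussian with mean $\bm V^\T\bm y$ and covariance $\bm I-\bm V^\T\bm V$. Hence
\[
\langle e_a(x_1)e_b(x_2)\rangle=\exp\big(ay_1+by_2-a^2/2-b^2/2-\rho ab\big).
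\]
Write $w=\sum_bd_be_b$, where $\sum_bd_b=0$. Gaussian integration gives
\[
\E\big\{U_1\langle u_1w_2\rangle-\tfrac12U_1^2W_2\big\}
=\sum_{a,a',b}S(a,a')d_b\big(e^{\rho ab}-\tfrac12e^{\rho(a+a')b}\big)=-\E\{W_1W_2\}.
\]
The same holds with the entries exchanged. Thus
\[
Q=\tfrac12\E\{(U_1U_2-\langle u_1u_2\rangle)^2\}-\E\{W_1W_2\}.
\]
Put $X=e^{\rho ab}$, $X'=e^{\rho a'b'}$, $Z=e^{\rho ab'}$ and $Z'=e^{\rho a'b}$. Each of the two terms is the sum of $S(a,a')S(b,b')$ against a kernel. The first kernel is $\frac12ZZ'(X-1)(X'-1)$. After symmetrization in $b$ and $b'$, it becomes
\[
\tfrac14\big[ZZ'(X-1)(X'-1)+XX'(Z-1)(Z'-1)\big].
\]
The second kernel is
\[
\tfrac14\big[XX'ZZ'-(X+X')(Z+Z')+X+X'+Z+Z'-1\big].
\]
Their difference is $\frac14(X-1)(X'-1)(Z-1)(Z'-1)$.
\end{IEEEproof}

A factor in \eqref{Equ:cycle} vanishes when its exponent lies in $2\pi\mathrm i\mathbb Z$. We use these zeros to reward the correlations in $\Gamma$. Let $\Delta(\rho)$ be the distance from $\rho$ to $\Gamma\cup\{0\}$.

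\begin{proposition}\label{Pro:design}
For every correlation set $\Gamma$ and $\xi>0$, there are a labeled signal and constants $c,c_1>0$ such that, for $|\rho|\le\rho_0$ and $0\le a<1$,
\begin{subequations}
\begin{align}
f(\rho)&\ge c(1-\xi)\rho^2\qquad\text{if }\rho\in\Gamma,\label{Equ:Da}\\
f(\rho)&\le c\big[(1+\xi)\rho^2-\tfrac12\Delta(\rho)^2\big],\label{Equ:Db}\\
\psi(a)&\le\psi(r)+\psi'(r)(a-r)-c_1(a-r)^2.\label{Equ:Dc}
\end{align}
\end{subequations}
\end{proposition}
\begin{IEEEproof}
\emph{1) Choice of exponents.} Let $\alpha=\sqrt{2\pi D}\,e^{\mathrm i\pi/4}$, so that $\alpha^2=2\pi\mathrm iD$ and $|\alpha|^2=2\pi D$. We use exponents of two types, $j\alpha$ and $j\bar\alpha$, where $j$ is a positive integer.

Any finitely supported real symmetric array $\nu(j,j')$ can be realized as $\E\{c_{j\alpha}c_{j'\alpha}\}$. Indeed, diagonalize $\nu=\sum_l\lambda_l\bm t_l\bm t_l^\T$ and take $(c_{j\alpha})_j=\sum_l\pm\sqrt{\lambda_l}\,\bm t_l$, with independent fair signs. The square root is imaginary when $\lambda_l<0$. Since $e^{\alpha^2}=1$, we obtain $S(j\alpha,j'\alpha)=S(j\bar\alpha,j'\bar\alpha)=\nu(j,j')$.

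Let $\rho=\pm n/D$ with $1\le n\le D$, and put $q=e^{2\pi n}$. Then $e^{\rho ab}=1$ whenever $a$ and $b$ have the same type. A term of \eqref{Equ:cycle} survives only if $a,a'$ have one type and $b,b'$ have the other. We use \eqref{Equ:cycle} to define $\bar Q$ on all of $[-1,1]$. Then $\bar Q(n/D)=\mathcal B_n(\nu,\nu)$, where $\mathcal B_n$ is the bilinear form with kernel
\begin{equation}\label{Equ:kernel}
\tfrac14\big(q^{(j+j')(k+k')}+1\big)(1-q^{-jk})(1-q^{-jk'})(1-q^{-j'k})(1-q^{-j'k'}).
\end{equation}

\emph{2) Values on the grid.} Let $[j,j']$ be the symmetric array of total mass one on $(j,j')$ and $(j',j)$. Put $\nu_m^+=[m,m]$ and $\nu_m^-=[1,2m-1]-[m,m]$. As $m\to\infty$, \eqref{Equ:kernel} gives
\begin{subequations}
\begin{align}
4q^{-4m^2}\mathcal B_n(\nu_m^+,\nu_m^+)&\to1,\\
4q^{-4m^2}\mathcal B_n(\nu_m^-,\nu_m^-)&\to(1-q^{-1})-2+1=-q^{-1}.\label{Equ:negative}
\end{align}
\end{subequations}
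For a fixed $\nu$, we also have $|\mathcal B_n(\nu,\nu_m^\pm)|\le e^{O(m)}$.

Now add $te^{-4\pi nm^2}\nu_m^\pm$ to $\nu$, where $t$ is real, and let $m\to\infty$. The change in $\mathcal B_n(\nu,\nu)$ tends to $t^2/4$ or $-t^2/(4q)$. The change in $\mathcal B_{n'}(\nu,\nu)$ tends to zero for every $n'<n$. By treating $n=1,\dots,D$ in turn, we can therefore approximate any prescribed values of $\bar Q(n/D)$.

Choose $\nu$ so that $-\bar Q(\rho)/\rho^2$ is close to $1$ on $\Gamma$ and close to $0$ at the other nonzero points of the grid $D^{-1}\mathbb Z\cap[-1,1]$. This ratio extends continuously with value $0$ at $\rho=0$, because \eqref{Equ:cycle} is $O(\rho^4)$. Note that $\Delta(\rho)\le|\rho|$, with equality near zero. We obtain
\begin{equation}\label{Equ:strict}
-\frac{\bar Q(\rho)}{\rho^2}>1-\xi\ \text{ on }\Gamma,\qquad
-\frac{\bar Q(\rho)}{\rho^2}<1+\xi-\frac{\Delta(\rho)^2}{2\rho^2},
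\end{equation}
where the second inequality holds on an open neighborhood of the grid.

\emph{3) Values off the grid.} Add $H\zeta$ to $c_\alpha$ and $H\bar\zeta$ to $c_{\bar\alpha}$, where $H>0$ and $\zeta$ is independent and uniform on $\{\pm1,\pm\mathrm i\}$. This adds $\eta=H^2e^{|\alpha|^2}$ to $S(\alpha,\bar\alpha)$ and $S(\bar\alpha,\alpha)$. Update $w$ by \eqref{Equ:w}, and put $F(b)=(e^{\rho\alpha b}-1)(e^{\rho\bar\alpha b}-1)$. By \eqref{Equ:cycle}, $Q(\rho)$ increases by
\[
\eta\sum_{b,b'}S(b,b')F(b)F(b')+\eta^2|F(\alpha)|^2,
\]
where $S$ is the array before the change. The sum is the mean square of the real variable $\sum_bc_bF(b)e^{by_1-b^2/2}$, so it is nonnegative. Both terms vanish on the grid, and $F(\alpha)\ne0$ off the grid. By compactness, the second inequality in \eqref{Equ:strict} holds on all of $[-1,1]$ when $H$ is large. The first is unaffected.

\emph{4) Truncation.} Let $\beta$ be a smooth cutoff with values in $[0,1]$. Replace $u$ by $\beta u-\beta\int\beta u\phi/\int\beta\phi$, and do the same for $w$. Each term of \eqref{Equ:Q} is the mean of a product of these functions, evaluated at up to four conditionally independent samples of $\bm x$ given $\bm y$. These samples are jointly Gaussian. Their covariance has diagonal blocks $\bm I$ and off-diagonal blocks $\bm V^\T\bm V\prec\bm I$, so it is nonsingular and smooth for $|\rho|\le\rho_0$. By dominated convergence, the truncated $\bar Q$ converges to the original in $C^2[-\rho_0,\rho_0]$ as $\beta\uparrow1$. Both are even and vanish at zero. Hence \eqref{Equ:strict} persists on $[-\rho_0,\rho_0]$ for a suitable cutoff.

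For small $s$, the densities \eqref{Equ:density} satisfy \eqref{Equ:labeled}. Then \eqref{Equ:fQ} gives \eqref{Equ:Da} and \eqref{Equ:Db} with $c=s^4$. Finally, the expansion for a single entry gives
\[
\psi(a)=a\cdot\mathrm{const}-\frac{s^2}{2}\sum_{k\ge1}\E\{\hat u_k^2\}\,a^k+O(s^4)\qquad\text{in }C^2[0,1].
\]
A nonzero function with compact support is not linear, so $\E\{\hat u_k^2\}>0$ for some $k\ge2$. The series therefore exceeds its tangent at $r$ by at least a positive multiple of $(a-r)^2$. This proves \eqref{Equ:Dc} for small $s$.
\end{IEEEproof}

\section{Mutual Information Analysis}
We now pass from two columns to arbitrary matrices. All error bounds are uniform in the dimension.

\subsection{Derivative Bounds}
Let $\bm\Sigma$ and $(m_{ijk})$ be the covariance and the third central moments of $\bm x$ given $\bm\ell$ and $\bm K^{1/2}\bm x+\bm z$. For symmetric $\bm B$ and $\bm B'$,
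\begin{subequations}
\begin{align}
\mathsf I'[\bm B]&=\tfrac12\E\tr(\bm\Sigma\bm B),\qquad
\mathsf I''[\bm B,\bm B']=-\tfrac12\E\tr(\bm\Sigma\bm B\bm\Sigma\bm B'),\label{Equ:I12}\\
\mathsf I'''[\bm B,\bm B,\bm B]&=\E\tr\big((\bm\Sigma\bm B)^3\big)-\tfrac12\E\sum_{i,j,k}b_ib_jb_k\,m_{ijk}^2.\label{Equ:I3}
\end{align}
\end{subequations}
Here \eqref{Equ:I3} is written in an eigenbasis of $\bm B$, with eigenvalues $b_i$. See \cite{Payaro2009} for \eqref{Equ:I12} and \cite{Guo2011} for the scalar form of \eqref{Equ:I3}. To obtain the matrix form for $\bm B\succeq\bm0$, observe in addition the process $t\bm B^{1/2}\bm x$ plus a Brownian motion. The posterior covariance obeys the filtering equation
\[
\mathrm d\Sigma_{ij}=\sum_k\sqrt{b_k}\,m_{ijk}\,\mathrm dW_k-(\bm\Sigma\bm B\bm\Sigma)_{ij}\,\mathrm dt,
\]
where $W$ is the innovation process. It\^o's formula for $\tr((\bm\Sigma\bm B)^2)$ gives \eqref{Equ:I3}. Both sides are cubic forms in $\bm B$, so the identity holds for every symmetric $\bm B$.

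By \eqref{Equ:labeled}, the negative log-posterior has Hessian at least $\bm I/2$. The Brascamp-Lieb inequality \cite{BL1976} then bounds the posterior variance of any $g$ by twice the posterior mean of $\|\nabla g\|^2$. Thus $\bm\Sigma\preceq2\bm I$. Likewise, a quadratic form with symmetric matrix $\bm H$ in the centered signal has variance at most $16\|\bm H\|_2^2$. The Cauchy-Schwarz inequality gives $\sum_{j,k}m_{ijk}^2\le32$ for each $i$. Using H\"older's inequality and $3|b_ib_jb_k|\le|b_i|^3+|b_j|^3+|b_k|^3$, we get
\[
|\mathsf I'[\bm B]|\le\|\bm B\|_1,\qquad
|\mathsf I''[\bm B,\bm B']|\le2\|\bm B\|_q\|\bm B'\|_{q/(q-1)},\qquad
|\mathsf I'''[\bm B,\bm B,\bm B]|\le24\|\bm B\|_3^3.
\]
The $j$th derivative of $\bm G=(\bm I-\bm\Theta)^{-1}$ in the direction $\bm B$ is $j!(\bm G\bm B)^j\bm G$. Applying the chain rule to \eqref{Equ:PsiI} yields
\begin{equation}\label{Equ:smooth}
\big|\Psi^{(j)}(\bm\Theta)[\bm B,\dots,\bm B]\big|\le C\|\bm B\|_j^j,\qquad j=1,2,3,
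\end{equation}
for $\bm0\preceq\bm\Theta\preceq\theta_0\bm I$. The constant $C$ depends only on $\theta_0<1$.

Since $\chi$ is even in $b$ and vanishes at $b=0$, we have $\chi(a,a',b)=b^2\int_0^1(1-t)\,\partial_b^2\chi(a,a',tb)\,\mathrm dt$. By \eqref{Equ:smooth},
\begin{equation}\label{Equ:Lip}
\chi(a,a',b)/b^2\ \text{ is bounded and Lipschitz on the same domain.}
\end{equation}

\subsection{Expansion in Pairs}
\begin{proposition}\label{Pro:pair}
Let $\bm0\preceq\bm\Theta\preceq\theta_0\bm I$ be $N\times N$, with $\theta_0<1$. Let $T$ contain each index independently with probability $\eps$, and let $\bm\Theta_T$ be the corresponding principal submatrix. Then
\begin{equation}
\E\{\Psi(\bm\Theta_T)\}=\eps\sum_i\psi(\Theta_{ii})+\eps^2\sum_{i<j}\chi_{ij}+O(\eps^{9/4}N),
\end{equation}
where $\chi_{ij}=\chi(\Theta_{ii},\Theta_{jj},\Theta_{ij})$ and the implied constant depends only on $\theta_0$.
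\end{proposition}
\begin{IEEEproof}
By continuity, assume that $\bm\Theta\succ\bm0$. Put $\tau=\eps^{1/4}$, and call $i\ne j$ \emph{partners} if $|\Theta_{ij}|>\tau$. Since $\sum_j\Theta_{ij}^2\le1$, each index has at most $\tau^{-2}$ partners, and the corresponding entries have absolute sum at most $\tau^{-1}$.

Partition $T$ into blocks as follows. Two partners form a block if neither has another partner in $T$. All remaining indices are singletons. Write $\bm\Theta_T=\bm\Theta_0+\bm B$, where $\bm\Theta_0$ is the block-diagonal part. Split $\bm B=\bm B_{\rm s}+\bm B_{\rm w}$ into the entries between partners and the rest.

For fixed $i\ne j$, the probability that $i,j\in T$ and that one of them has a partner in $T\setminus\{i,j\}$ is at most
\begin{equation}\label{Equ:triple}
2\eps^3\tau^{-2}.
\end{equation}
Hence $\E\|\bm B_{\rm s}\|_2^2\le2\eps^3\tau^{-2}N$. The operator norm of $\bm B_{\rm s}$ is at most $\tau^{-1}$, so $\E\|\bm B_{\rm s}\|_3^3\le2\eps^{9/4}N$.

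The matrix $\bm B_{\rm w}$ is the restriction to $T$ of a fixed matrix $\bm\Theta_{\rm w}$ with zero diagonal and operator norm at most $2/\tau$. Split $\tr(\bm\Theta_{\rm w}^4)=S_2+S_3+S_4$ according to the number of distinct indices in a closed walk. Then $0\le S_2\le\tau^2N$ and $0\le S_3\le2N$, so $S_4\le16\tau^{-4}N$. It follows that
\[
\E\|\bm B_{\rm w}\|_4^4=\eps^2S_2+\eps^3S_3+\eps^4S_4\le19\eps^{5/2}N.
\]
Also $\E\|\bm B_{\rm w}\|_2^2\le\eps^2N$. The Cauchy-Schwarz inequality gives $\E\|\bm B_{\rm w}\|_3^3=O(\eps^{9/4}N)$. Therefore $\E\|\bm B\|_3^3=O(\eps^{9/4}N)$.

Expand $\Psi$ to second order at $\bm\Theta_0$. By \eqref{Equ:smooth}, the remainder is $O(\|\bm B\|_3^3)$. Decompose $\bm B=\sum\bm B_{cd}$ over unordered pairs of distinct blocks. Changing the sign of one block preserves both $\Psi$ and $\bm\Theta_0$. So the linear terms vanish, as do the mixed quadratic terms, and
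\[
\Psi(\bm\Theta_T)=\Psi(\bm\Theta_0)+\frac12\sum\Psi''(\bm\Theta_0)[\bm B_{cd},\bm B_{cd}]+O(\|\bm B\|_3^3).
\]
By additivity, each quadratic term depends only on its two blocks. For two singletons $i$ and $j$, it contributes $\chi_{ij}+O(|\Theta_{ij}|^3)$, and $\sum|B_{ij}|^3\le\|\bm B\|_3^3$. For any other pair of blocks, both the quadratic term and $\sum_{i\in c,j\in d}\chi_{ij}$ are $O(\|\bm B_{cd}\|_2^2)$. By \eqref{Equ:triple}, the expected total of these errors is $O(\eps^{5/2}N)$.

Finally, $\Psi(\bm\Theta_0)$ supplies the terms $\psi(\Theta_{ii})$ and the terms $\chi_{ij}$ within blocks. Thus $\Psi(\bm\Theta_T)$ equals $\sum_{i\in T}\psi(\Theta_{ii})+\sum_{i<j\in T}\chi_{ij}$ up to an expected error $O(\eps^{9/4}N)$. Taking expectations completes the proof.
\end{IEEEproof}

\subsection{Comparison of $\Gamma$-Frames with Arbitrary Matrices}\label{Sec:main}
\begin{theorem}\label{Thm:main}
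Let $\delta\in(0,1)$ be rational, $\sigma^2>0$, $\Gamma$ a correlation set and $\kappa>0$. There are a symmetric law $p$, with finitely many rational atoms and rational masses, and rationals $I_-<I_+$, such that in every dimension
\begin{subequations}
\begin{align}
\cI_p(\bm A)&\ge I_+\quad\text{for every $\Gamma$-frame }\bm A,\\
\cI_p(\bm A)&\le I_-\quad\text{for every admissible $\bm A$ with }d_\Gamma(\bm A)\ge\kappa.
\end{align}
\end{subequations}
The law $p$ can be taken arbitrarily close to $\mathcal N(0,1)$ in the quadratic Wasserstein distance $W_2$. If $\sigma^2$ and $\kappa$ are rational, then $p$, $I_-$ and $I_+$ can be computed from $(\delta,\sigma^2,\Gamma,\kappa)$.
\end{theorem}
\begin{IEEEproof}
We may assume that $\kappa\le\omega$. Fix the labeled signal of Proposition~\ref{Pro:design} with $\xi=\kappa/(8\omega)$. Below, implied constants do not depend on $\eps$, $N$ or $\bm A$.

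Draw each entry from the labeled signal with probability $\eps$. Otherwise draw it from $\mathcal N(0,1)$ and give it the label $0$. Let $J(\bm K)=I(\bm x;\bm y\,|\,\bm\ell)$, which depends on $\bm A$ only through $\bm K=\gamma\bm A^\T\bm A$. Multiply $\bm y$ by $(\sigma^2\bm I+\bm A\bm A^\T)^{-1/2}$ and absorb the Gaussian entries into the noise. From \eqref{Equ:Psi},
\begin{equation}\label{Equ:J}
J(\bm K)=\tfrac12\log\det(\bm I+\bm K)+\E\{\Psi(\bm\Theta_T)\},\qquad\bm\Theta=\bm K(\bm I+\bm K)^{-1}.
\end{equation}
Put $J_0=\frac\delta2\log(1+\gamma)+\eps\psi(r)$.

\emph{1) Lower bound.} For a $\Gamma$-frame, $\bm\Theta=r\bm R$ with $\bm R=\bm A^\T\bm A/\delta$. Since $\delta\bm R$ is a projection with diagonal $\delta$, we have $|R_{ij}|\le\rho_0$ for $i\ne j$ and $\sum_{j\ne i}R_{ij}^2=\omega$. Proposition~\ref{Pro:pair} and \eqref{Equ:Da} give
\begin{equation}\label{Equ:lower}
J(\bm K)/N\ge J_0+\tfrac12c\eps^2(\omega-\kappa/8)-O(\eps^{9/4}).
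\end{equation}

\emph{2) Upper bound.} Let $\bm A$ be admissible with $d_\Gamma(\bm A)\ge\kappa$, and write $\bm P=\bm P_{\bm A}$. We show that
\begin{equation}\label{Equ:upper}
J(\bm K)/N\le J_0+\tfrac12c\eps^2(\omega-3\kappa/8)+O(\eps^{9/4}).
\end{equation}
We may assume that $J(\bm K)\ge NJ_0$. Define
\[
\Phi(\lambda)=\tfrac12\log(1+\lambda)+\eps\psi'(r)\frac{\lambda}{1+\lambda}-\mu\lambda,
\]
with $\mu$ chosen so that $\Phi'(\gamma)=0$. Put $\Lambda=2(1+\gamma)$. For small $\eps$, we have $\mu\ge1/(2\Lambda)$ and
\[
\Phi(\lambda)\le\Phi(\gamma)-c_2(\lambda-\gamma)^2\quad\text{on }[0,\Lambda],
\]
where $c_2>0$ is independent of $\eps$. In particular, $\Phi(\gamma)>\Phi(0)=0$.

The derivative of $J$ with respect to an eigenvalue $\lambda$ of $\bm K$ is half the minimum mean squared error of the corresponding component of $\bm x$. It is therefore at most $1/(2\lambda)$. Let $\bm K'$ be obtained by lowering to $\Lambda$ all eigenvalues above $\Lambda$. This does not decrease $J(\bm K)-\mu\tr\bm K$, and it preserves the range. By the power constraint,
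\[
J(\bm K)\le J(\bm K')-\mu\tr\bm K'+\mu\gamma\delta N.
\]
From now on, $\bm\Theta$ corresponds to $\bm K'$. Apply \eqref{Equ:J}, Proposition~\ref{Pro:pair} and \eqref{Equ:Dc}. The terms that depend only on the spectrum combine into $\sum_k\Phi(\lambda_k)$, summed over at most $\delta N$ nonzero eigenvalues. Since $\delta\Phi(\gamma)+\mu\gamma\delta+\eps(\psi(r)-r\psi'(r))=J_0$, we obtain
\begin{equation}\label{Equ:penalty}
J(\bm K)\le NJ_0-c_2\|\bm K'-\gamma\bm P\|_2^2-c_1\eps\sum_i(\Theta_{ii}-r)^2+\eps^2\sum_{i<j}\chi_{ij}+O(\eps^{9/4}N).
\end{equation}
By \eqref{Equ:Lip}, $\sum_{i<j}\chi_{ij}=O(N)$. Both penalties in \eqref{Equ:penalty} are thus $O(\eps^2N)$. Moreover, $\|\bm\Theta-r\bm P/\delta\|_2\le\|\bm K'-\gamma\bm P\|_2$. It follows that $\sum_i(P_{ii}-\delta)^2=O(\eps N)$.

Define $\bm R$ to have unit diagonal, with $R_{ij}$ equal to $P_{ij}/\delta$ clipped to $[-\rho_0,\rho_0]$ for $i\ne j$. Since $\bm P$ and $\bm I-\bm P$ are positive semidefinite,
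\[
|P_{ij}|\le\delta\rho_0+|P_{ii}-\delta|+|P_{jj}-\delta|.
\]
At most $(\delta\rho_0)^{-2}$ entries in any row are clipped. Hence
\begin{equation}\label{Equ:close}
\|\bm P/\delta-\bm R\|_2^2=O(\eps N),\qquad\|\bm\Theta-r\bm R\|_2^2=O(\eps N).
\end{equation}
The rows of $\bm R$ have bounded norms. By \eqref{Equ:Lip},
\[
|\chi_{ij}-f(R_{ij})|\le C|\Theta_{ij}^2-r^2R_{ij}^2|
+CR_{ij}^2\big(|\Theta_{ii}-r|+|\Theta_{jj}-r|+|\Theta_{ij}-rR_{ij}|\big).
\]
By \eqref{Equ:close} and the Cauchy-Schwarz inequality, these errors sum to $O(\sqrt\eps N)$. Combining \eqref{Equ:close} with $\|\bm P/\delta\|_2^2\le N/\delta$ and $d_\Gamma(\bm A)\ge\kappa$, we also get
\[
\sum_{i\ne j}R_{ij}^2\le\omega N+O(\sqrt\eps N),\qquad
\sum_{i\ne j}\Delta(R_{ij})^2\ge\kappa N-O(\sqrt\eps N).
\]
Now \eqref{Equ:Db} and \eqref{Equ:penalty} give \eqref{Equ:upper}.

\emph{3) Removing the labels.} Put $b_0=0$ and $b_{\pm k}=\pm(5D)^k$ for $1\le k\le L$. Let $\tilde p$ be the law of $x+\eps^{-1/4}b_\ell$. It is symmetric, and its $W_2$ distance from $\mathcal N(0,1)$ is $O(\eps^{1/4})$. For this signal, the chain rule gives
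\begin{equation}\label{Equ:chain}
N\cI_{\tilde p}(\bm A)=NH(\ell)-H(\bm\ell\,|\,\bm y)+J(\bm K).
\end{equation}
For the upper bound, we drop $H(\bm\ell\,|\,\bm y)\ge0$. For the lower bound, we show that a $\Gamma$-frame reveals the labels.

Let $\bm R=\bm A^\T\bm A/\delta$. Each row has at most $1+\omega D^2$ nonzero entries. The $i$th entry of $\eps^{1/4}\bm A^\T\bm y/\delta$ equals
\[
t_i=\sum_jR_{ij}b_{\ell_j}\in D^{-1}\mathbb Z
\]
plus an error with twelfth moment $O(\eps^3)$. Rounding thus recovers $t_i$ with probability $1-O(\eps^3)$. With probability $1-O(\eps^3)$, at most two terms of this sum are nonzero.

Among such label configurations, $t_i$ determines $\ell_i$. To see this, take two of them with $\ell_i\ne\ell_i'$. Then $t_i-t_i'=\sum_kn_k(5D)^k$, where $n_k\in D^{-1}\mathbb Z$ and $\sum_k|n_k|\le4$. Some $n_k$ is a nonzero integer plus a sum of at most three elements of $\Gamma$, and so is nonzero by \eqref{Equ:arith}. The highest nonzero term exceeds all lower terms together, so $t_i\ne t_i'$. Fano's inequality now gives $H(\bm\ell\,|\,\bm y)=O(N\eps^3\log(1/\eps))$.

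Fix $\eps$ small. By \eqref{Equ:lower}, \eqref{Equ:upper} and \eqref{Equ:chain}, the lower bound on $\cI_{\tilde p}$ for $\Gamma$-frames exceeds the upper bound for the other class by at least $c\kappa\eps^2/16$.

\emph{4) Quantization.} Let $\bm v,\bm v'\in\mathbb R^N$ have second moments at most $NP$, and let $\bm z$ be an independent standard Gaussian vector. By \cite[Propositions 1 and 2]{PW2016},
\[
|h(\bm v+\bm z)-h(\bm v'+\bm z)|\le7\sqrt{N(1+P)}\,\big(\E\|\bm v-\bm v'\|^2\big)^{1/2}.
\]
Pad $\bm A$ with zero rows and couple the signals entry by entry. For symmetric $p$ near $\tilde p$, this gives $|\cI_p(\bm A)-\cI_{\tilde p}(\bm A)|\le CW_2(p,\tilde p)$, uniformly over admissible $\bm A$. A sufficiently fine symmetric rational approximation $p$ of $\tilde p$ therefore leaves a positive gap. Choose $I_-<I_+$ inside it.

It remains to check computability. The requirements on $\nu$, $H$, $\beta$ and $s$ in Proposition~\ref{Pro:design} are strict inequalities between computable continuous functions on compact intervals, after division by $\rho^2$ or $(a-r)^2$. Such inequalities can be certified in finite time, so a search finds these parameters and $c_1$. All later constants come from the explicit estimates above. They determine how small $\eps$ and the quantization error must be.
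\end{IEEEproof}

\subsection{Comparison with Random Partial DFT Matrices}
Write $\delta=m/n$ with integers $n>m\ge4$, not necessarily in lowest terms. Then $\Gamma_m=\{\pm1/m\}$ is a correlation set.

A $\Gamma_m$-frame is given by a standard construction. Let $\bm d$ be exterior multiplication by the unit vector $(1,\dots,1)/\sqrt n$ on the exterior algebra of $\mathbb R^n$. Since $\bm d^2=\bm0$ and $\bm d\bm d^\T+\bm d^\T\bm d=\bm I$, the restriction of $\bm d\bm d^\T$ to degree $m$ is a projection. In the standard basis, its diagonal entries are $m/n$ and its other entries are $0$ or $\pm1/n$. An orthonormal basis of its range forms the rows of a $\Gamma_m$-frame $\bm A_0$.

\begin{corollary}\label{Cor:DFT}
For every $\delta=m/n$ as above and every $\sigma^2>0$, there are a symmetric finite-alphabet law $p$ and a constant $g>0$ such that
\[
\cI_p(\bm A_0)\ge\cI_p(\bm A)+g
\]
for every admissible $\bm A$, of any size, such that the off-diagonal entries of $\bm P_{\bm A}$ have magnitude at most $1/(2n)$. This includes random partial DFT matrices, with probability tending to one. If $m=n-1$, then $\bm A_0$ may be replaced by any DFT matrix of order divisible by $n$ with every $n$th row deleted.
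\end{corollary}
\begin{IEEEproof}
For such an $\bm A$, the identity is a nearest $\Gamma_m$-matrix to $\bm P_{\bm A}/\delta$. Since $\bm P_{\bm A}$ has at least $(1-\delta)N$ zero eigenvalues, $d_{\Gamma_m}(\bm A)\ge1-\delta$. Apply Theorem~\ref{Thm:main} with $\kappa=1-\delta$.

For a random partial DFT matrix, each off-diagonal entry of the projection is $1/N$ times a sum of roots of unity, sampled without replacement from a population of mean zero. By Hoeffding's inequality, all these entries are $O(\sqrt{\log N/N})$ with probability tending to one.

If instead the frequencies divisible by $n$ are deleted, the projection has diagonal $1-1/n$. Its other entries are $-1/n$ when $i\equiv j\pmod{N/n}$, and zero otherwise. The matrix is thus a $\Gamma_{n-1}$-frame.
\end{IEEEproof}

Corollary~\ref{Cor:DFT} also covers admissible matrices with a uniformly random row space, such as partial Haar matrices and normalized IID Gaussian matrices. The next corollary shows that no other family, deterministic or random, is optimal for all symmetric signals.

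\begin{corollary}\label{Cor:universal}
For every rational $\delta\in(0,1)$ and $\sigma^2>0$, there are symmetric finite-alphabet laws $p_1,p_2$ and a constant $g>0$ such that every admissible $\bm A$ satisfies $\cI_{p_k}(\bm A)\le\cI_{p_k}^*-g$ for at least one $k$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{Thm:main} to $\Gamma_m$ and $\Gamma_{2m}$, with $\kappa=(1-\delta)/25$. Frames of both kinds exist, so it suffices to show that one of the two distances of $\bm A$ is at least $\kappa$. Suppose not, and let $\bm R$ and $\bm R'$ be the respective nearest matrices. Then $\|\bm R-\bm R'\|_2<2\sqrt{\kappa N}$. Off the diagonal, $|R_{ij}|\le2|R_{ij}-R'_{ij}|$, so $\|\bm R-\bm I\|_2<4\sqrt{\kappa N}$. Hence $\|\bm P_{\bm A}/\delta-\bm I\|_2^2<(1-\delta)N$, which contradicts the rank constraint.
\end{IEEEproof}

\section{Uncomputability of the Optimal Performance}
We use the following result. A \emph{test} consists of a finite set $\mathcal K$ in the free group on a finite set $\mathcal S$, together with a family $\mathcal A$ of subsets of $\mathcal K$. In an action of this group, a point $x$ \emph{passes} if $\{g\in\mathcal K:gx=x\}\in\mathcal A$. By \cite[Main Theorem II]{BCLV} and \cite[Theorem 1.1]{BCV}, one can compute from a Turing machine a test and a rational $\lambda>0$ with the following properties.
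\begin{itemize}
\item If the machine halts, there is an action on a nonempty finite set in which every point passes.
\item Otherwise, at least a fraction $\lambda$ of the points fail in every such action.
\end{itemize}
Our test is the conjunction of the finitely many challenges of the subgroup test in \cite{BCLV}.

\begin{theorem}\label{Thm:uncomp}
Let $\delta=1/3$ and let $\sigma^2>0$ be rational. No algorithm, given a symmetric law $p$ with finitely many rational atoms and rational masses, and a rational tolerance, always returns $\cI_p^*$ within that tolerance. The same holds if the supremum is restricted to matrices with orthonormal rows.
\end{theorem}
\begin{IEEEproof}
From a test we will compute a correlation set $\Gamma$ and a rational $\kappa>0$. In the halting case, a $\Gamma$-frame will exist. In the other case, every $\bm A$ will have $d_\Gamma(\bm A)\ge\kappa$. Theorem~\ref{Thm:main} then gives $\cI_p^*\ge I_+$ or $\cI_p^*\le I_-$, respectively. An approximation within $(I_+-I_-)/3$ would thus decide the halting problem.

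\emph{1) The correlation set.} Let $\mathcal W$ be a ball in the free group that contains $\mathcal K$ and $\mathcal S$. Write its reduced words one after another. Replace each letter $s$ by two symbols $s's''$, and each $s^{-1}$ by $s''s'$. Let $k$ be the total number of symbols. Let $T_g\subset\{1,\dots,k\}$ be the positions occupied by $g$, so that $T_e=\emptyset$ for the identity $e$. For $T\subset\{1,\dots,k\}$ and $\theta\in\mathbb R^k$, put
\[
m_T(\theta)=\prod_{t\in T}\sin\theta_t\prod_{t\notin T}\cos\theta_t.
\]
At the \emph{corner} $T$, where $\theta_t=\pi/2$ on $T$ and $\theta_t=0$ elsewhere, $m_T$ equals one and the other monomials vanish. Define three finite families of nonzero functions, with all coefficients in $\{0,\pm1\}$:
\begin{itemize}
\item $\cP_1$ consists of the sums $\sum c_Tm_T(\theta)$ for which $c_\emptyset\ne0$ implies $\{g\in\mathcal K:c_{T_g}\ne0\}\in\mathcal A$;
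\item $\cP_2$ consists of all the sums $\sum c_Tm_T(\varphi)$;
\item $\cP_3$ consists of the sums $\sum c_{T,T'}m_T(\theta)m_{T'}(\varphi)$ for which $|c_{T_g,T_h}|$ depends only on the product $gh$, for $g,h\in\mathcal W$.
\end{itemize}
Let $\cP$ be their union together with zero. Choose a point $(\theta^*,\varphi^*)$ with rational sines and cosines at which the following hold.
\begin{enumerate}
\item[(a)] Distinct members of $\cP$ have distinct values, and the nonzero values have magnitude at least some $m_0>0$.
\item[(b)] No sum of at most three of the values is a nonzero integer.
\item[(c)] With $d=\lceil9/m_0^2\rceil$, any relation $\sum_{l=1}^dq_lq_l'=q+a$, where $q_l,q_l',q\in\cP$ and $a\in\{0,2\}$, holds at this point only if it holds identically.
\end{enumerate}
To find such a point, first fix a small open set on which (a) holds with one $m_0$. The members of $\cP$ are bounded and have mean zero over the torus. So (b) and (c) exclude only the zeros of finitely many nonzero trigonometric polynomials. Points with rational sines and cosines are dense, and a search finds a suitable one. Let $\Gamma$ be the set of nonzero values that lie in $[-1,1]$.

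\emph{2) The halting case.} Let $\varpi$ be a finite action in which all points pass. Every permutation of a finite set is a product of two permutations with trivial square. Factor each $\varpi(s)$ in this way, and let $\bm\Pi_t$ be the permutation matrix assigned to the $t$th symbol. Put
\[
\bm O(\theta)=\prod_{t=1}^k\left(\cos\theta_t\,\bm I+\sin\theta_t\,\bm\Pi_t\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}\right).
\]
This matrix is orthogonal. The coefficient of each $m_T$ is a signed permutation matrix, and that of $m_{T_g}$ is $\pm\varpi(g)\otimes\bm I_2$. Hence the nonzero entries of $\bm O(\theta)$, $\bm O(\varphi)$ and $\bm O(\theta)\bm O(\varphi)$ lie in $\cP_1$, $\cP_2$ and $\cP_3$, respectively. It follows that
\[
\bm A=\frac1{\sqrt3}\big[\,\bm I\quad\bm O(\theta^*)\quad\bm O(\theta^*)\bm O(\varphi^*)\,\big]
\]
is a $\Gamma$-frame.

\emph{3) Exact relations from approximate ones.} Suppose that $\|3\bm P-\bm R\|_2^2<\kappa N$ for a projection $\bm P$ and a $\Gamma$-matrix $\bm R$, where $\kappa<(6D^2)^{-4}$. Put $\bm B=\bm R-\bm I$ and $\bm B_0=3\bm P-\bm I$. Then $\bm B_0^2=\bm B_0+2\bm I$, and the rows of $\bm B_0$ have norm at most $2$.

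Call an index \emph{good} if its rows in $\bm B$ and $\bm B_0$ differ in norm by at most $\kappa^{1/4}$. At most $\sqrt\kappa N$ indices are bad. A good row of $\bm B$ has norm at most $3$, and so has at most $d$ nonzero entries. For good $i$ and $j$, the entry $(\bm B^2-\bm B-2\bm I)_{ij}$ lies in $D^{-2}\mathbb Z$ and has magnitude at most $6\kappa^{1/4}$. It is therefore zero. Replace each entry of $\bm B$ by its function in $\cP$, using (a). By (c),
\begin{equation}\label{Equ:identity}
(\bm B^2)_{ij}=(\bm B+2\bm I)_{ij}\quad\text{for all }(\theta,\varphi)\text{ and all good }i,j.
\end{equation}

Consider the graph of the nonzero entries of $\bm B$. Color each edge $1$, $2$ or $3$ according to its family. The bad rows contain at most $(2\kappa+8\sqrt\kappa)N/m_0^2$ nonzero entries, and good vertices have degree at most $d$. So only $O(\sqrt\kappa N)$ vertices lie within any fixed distance of a bad vertex, with a computable constant. The next step concerns vertices outside such a neighborhood.

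\emph{4) Recovering an action.} Evaluate $\bm B$ at a pair of corners $(T,T')$. Its entries become $0$ or $\pm1$. By \eqref{Equ:identity}, each vertex $i$ then has exactly two neighbors $j$ and $l$, and $B_{il}B_{lj}=B_{ij}$. Thus $i$ lies in a triangle whose signs have product one.

Adding $\pi$ to $\theta_1$ negates exactly the colors $1$ and $3$. Adding $\pi$ to $\varphi_1$ negates exactly the colors $2$ and $3$. By \eqref{Equ:identity}, both changes preserve the product of the signs. The three colors therefore occur in the triangle with equal parity, so each occurs once. In particular, each vertex misses exactly one color.

Let $L_3(T)$, $L_1(T')$ and $L_2(T,T')$ be the sets of vertices that miss the colors $1$, $2$ and $3$, respectively. They form a partition for every $(T,T')$. The definition of $\cP_3$ gives $L_2(T_g,\emptyset)=L_2(\emptyset,T_g)$, so
\[
L_3(T_g)\cup L_1(\emptyset)=L_3(\emptyset)\cup L_1(T_g).
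\]
Every $L_3(T)$ is disjoint from every $L_1(T')$. Hence the partition $L_1,L_2,L_3$ is the same for all pairs $(T_g,T_h)$.

At the corners $(T_g,T_h)$, the edges of color $1$ define a matching $V_g:L_2\to L_1$, and those of color $2$ define a matching $W_h:L_3\to L_2$. The edges of color $3$ define $V_gW_h$, which depends only on $gh$. Put $\varpi_g=V_e^{-1}V_g$. From $V_eW_h=V_hW_e$ we get $W_h=\varpi_hW_e$. Then $V_gW_h=V_{gh}W_e$ gives
\begin{equation}\label{Equ:action}
\varpi_g\varpi_h=\varpi_{gh}\qquad\text{whenever }g,h,gh\in\mathcal W.
\end{equation}
For $x\in L_2$, the entry of $\bm B$ at $(V_ex,x)$ lies in $\cP_1$ and has $c_\emptyset\ne0$. Its coefficient $c_{T_g}$ is nonzero exactly when $\varpi_gx=x$. Therefore $\{g\in\mathcal K:\varpi_gx=x\}\in\mathcal A$.

Let $\Omega$ consist of the vertices of $L_2$ at distance at least $10$ from all bad vertices. Each triangle has one vertex in $L_2$, so $|\Omega|\ge N/3-O(\sqrt\kappa N)$. For $s\in\mathcal S$, extend the partial injection $\varpi_s$ of $\Omega$ to a permutation of $\Omega$. This defines an action of the free group. Each $\varpi_s$ moves a vertex by graph distance at most two. By \eqref{Equ:action}, the action agrees with $\varpi_g$ for all $g\in\mathcal W$, except at points within a fixed distance of a bad vertex. Thus only a fraction $O(\sqrt\kappa)$ of the points fail. For a small computable $\kappa$, this fraction is below $\lambda$, so the machine halts.
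\end{IEEEproof}

For each fixed $N$, the maximum of $\cI_p(\bm A)$ can be computed by a grid search. Theorem~\ref{Thm:uncomp} therefore rules out any computable bound on the matrix size needed to approach $\cI_p^*$. It also rules out any computable single-letter formula for $\cI_p^*$ valid for all these laws, such as the replica formulas predicted for random ensembles.

\section{Conclusions}
We showed that random partial DFT matrices do not always maximize the mutual information for symmetric IID signals. A suitable signal favors tight frames with prescribed column correlations. As a result, no family of matrices is optimal for all symmetric signals, and the optimal value at rate $1/3$ is uncomputable.

The gains obtained here are extremely small, and they concern mutual information rather than mean squared error. The signals are not sparse, and their complex versions are not circularly symmetric. Whether a random partial DFT matrix maximizes the mutual information for the Bernoulli-Gaussian signal of \cite{Ma2015b} at every noise level is not settled here.

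\begin{thebibliography}{99}
\bibitem{Ma2015b} J.~Ma, X.~Yuan, and L.~Ping, ``On the performance of turbo signal recovery with partial DFT sensing matrices,'' arXiv:1503.05314, 2015.
\bibitem{Ma2015a} J.~Ma, X.~Yuan, and L.~Ping, ``Turbo compressed sensing with partial DFT sensing matrix,'' \emph{IEEE Signal Process. Lett.}, vol.~22, no.~2, 2015.
\bibitem{Tulino2013} A.~M. Tulino, G.~Caire, S.~Verd\'u, and S.~Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013.
\bibitem{Vehkapera2016} M.~Vehkaper\"a, Y.~Kabashima, and S.~Chatterjee, ``Analysis of regularized LS reconstruction and random matrix ensembles in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
\bibitem{Li2022} Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624, 2022.
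\bibitem{MaXu2021} J.~Ma, J.~Xu, and A.~Maleki, ``Towards designing optimal sensing matrices for generalized linear inverse problems,'' arXiv:2111.03237, 2021.
\bibitem{Dudeja2022} R.~Dudeja, S.~Sen, and Y.~M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' arXiv:2208.02753, 2022.
\bibitem{Chang2009} H.~S. Chang, Y.~Weiss, and W.~T. Freeman, ``Informative sensing,'' arXiv:0901.4275, 2009.
\bibitem{Carson2012} W.~R. Carson, M.~Chen, M.~R.~D. Rodrigues, R.~Calderbank, and L.~Carin, ``Communications-inspired projection design with application to compressive sensing,'' arXiv:1206.1973, 2012.
\bibitem{Wu2012} Y.~Wu and S.~Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.
\bibitem{Abbe2012} E.~Abbe and L.~Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.
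\bibitem{Madiman2020} M.~Madiman, P.~Nayar, and T.~Tkocz, ``Two remarks on generalized entropy power inequalities,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2020.
\bibitem{Luo2026} C.~Luo, ``Near-Gaussian counterexamples to the Ball-Nayar-Tkocz entropy concavity conjecture,'' arXiv:2609.11418, 2026.
\bibitem{BCLV} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110, 2024.
\bibitem{BCV} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173, 2025.
\bibitem{Quantum2026} ``The uncomputability of quantum capacity,'' arXiv:2612.19998, 2026.
\bibitem{Network2026} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166, 2026.
\bibitem{Payaro2009} M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.
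\bibitem{Guo2011} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{BL1976} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, no.~4, 1976.
\bibitem{PW2016} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
\end{thebibliography}

\end{document}
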